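# Instrumented Difference-in-Differences with Defiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a staggered instrumented difference-in-differences (DID-IV) design, the Wald-DID estimand identifies the cohort specific local average treatment effect on the treated (CLATT) if the instrument moves all units in the same direction. We let each unit have its own unobserved direction, and we extend parallel trends to products of changes across $K$ post-exposure periods. This yields a family of Wald-DID estimands. The first-order member gives the identification theorem of Miyaji (2024), and every even-order member identifies a local average treatment effect whatever the share of defiers. The CLATT itself is point identified if and only if the possible numbers of periods in which a unit responds satisfy a counting condition. With no such condition and bounded effects, we recover the CLATTs up to an average error of order $(\log K)/K$, and we prove that no estimand can do better.

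## 1 Introduction

Policies adopted by different regions at different dates are often used as instruments for an individual treatment. A policy need not move everyone the same way. A childcare reform, for example, may draw some families into formal care through a subsidy and drive others out through new registration rules. The second group are defiers. Their treatment effects enter a Wald ratio with a negative sign, so the ratio can be negative even when every effect is positive (Angrist, Imbens and Rubin (1996)).

Miyaji (2024) formalizes these studies as staggered DID-IV designs. His Theorem 1 shows that a Wald-DID estimand equals the CLATT, the average effect among the compliers of a given cohort in a given period. The theorem assumes that there are no defiers.

In this paper, we study the same design and the same parameter with defiers. We require only that no unit is a complier in one period and a defier in another. Whether a unit responds, and the size of its treatment effect, can change from period to period. We use no covariate that predicts the direction of response, no second instrument, and no restriction linking the effects of compliers to those of defiers.

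We obtain three identification results. First, we define a Wald-DID estimand for every set of post-exposure periods. If the set has an even number of elements, the estimand is the average effect among units that respond in all of those periods. Without defiers the same holds for every set, and a single period gives Miyaji's theorem (Theorem 1).

Second, we characterize when the CLATT is point identified. Suppose that the number of periods in which a responding unit responds is known to lie in $\{j_1<\dots<j_r\}$. Then the CLATT is identified if and only if $j_s\ge 2s$ for every $s$ (Theorem 2).

Third, we drop that restriction. With bounded effects, a defier-adjusted Wald-DID estimand recovers the CLATTs up to a complier-weighted average error of order $(\log K)/K$. For every $K$, our error bound is within a factor of 32 of the best possible, and the logarithm cannot be removed (Theorem 3).

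These results have a cost. Our parallel trends assumption follows from Miyaji's when $K=1$, but for $K\ge2$ it also restricts dependence across periods. It holds in a two-way fixed effects model with serially independent shocks. Some additional restriction is unavoidable, since even randomized exposure does not identify the sign of the CLATT. We also show what remains if parallel trends is imposed only on unconditional first and second moments: the attainable order is then $K^{-1/2}$ (Theorem 5).

After reviewing related work, we give the identification results in Section 2. Section 3 covers estimation, Section 4 gives two extensions, Section 5 works through an example, and Section 6 concludes. The Appendix contains the proofs.

### Related literature

The two-period DID-IV design goes back to de Chaisemartin (2010) and Hudson, Hull and Liebersohn (2017); see also de Chaisemartin and D'Haultfœuille (2018). The staggered version of Miyaji (2024) has been extended to covariates (Chen, Sant'Anna and Xie (2025); Raaschou-Pedersen (2026)) and to triple differences (Miyaji (2025)). To our knowledge, point identification of complier effects in this literature always relies on monotonicity. Ye et al. (2023) instead restrict effect heterogeneity and target the average treatment effect. Picchetti (2026, Remark 6) admits defiers in a sensitivity analysis, given a bound on their share.

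In cross sections, monotonicity has been weakened by comparing compliers with defiers (de Chaisemartin (2017); Small et al. (2017); Dahl, Huber and Mellace (2023)). Other approaches bound the violation (Noack (2021)), let covariates determine the direction (Słoczyński (2020)), or contrast two instruments (Caro-Burnett (2026)). Huntington-Klein (2020) and Coussens and Spiess (2021) weight units by a predicted first stage. Our second-order estimand applies that idea with the unit's own response in another period as the weight.

The closest work in method is de Paula and Tamer (2026, Section 7.3). In a model of stochastic choice, they show that a finite panel identifies polynomial co-moments of outcomes and individual treatment probabilities. They also show that an infinitely long panel identifies effects conditional on responsiveness. Our Lemma 1 is a DID counterpart of the first statement, obtained by moment deconvolution as in Arellano and Bonhomme (2012). Our main contribution is Theorems 2 and 3, which determine what a finite panel reveals about compliers when responses vary over time.

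We borrow several tools. Chernozhukov et al. (2013) study how identified sets shrink with panel length, and Davezies, D'Haultfœuille and Laage (2021) bound average effects by polynomial approximation. Lower bounds by moment matching follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Theorem 2 uses the positivity of binomial determinants (Tonne (1973); Gessel and Viennot (1985)), and its condition is a discrete analog of Pólya's condition in Birkhoff interpolation. The proof of Theorem 3 uses a Bernstein–Walsh argument and the contour kernel of Newman (1980).

## 2 Staggered DID-IV designs with defiers

### 2.1 Set up

We observe an i.i.d. panel of $N$ units over periods $1,\dots,T$, and we suppress the unit index. A unit has outcome $Y_t$, treatment $D_t\in\{0,1\}$, and first exposure date $E\in\{2,\dots,T,\infty\}$, which defines its cohort. Let $D_t^g$ be its treatment if first exposed at date $g$, so that $D_t=D_t^E$. Our first assumption collects Assumptions 1–3 and 5 of Miyaji (2024).

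**Assumption 1 (Staggered DID-IV).**

(a) The instrument is $Z_t=\mathbf 1\{t\ge E\}$.

(b) $Y_t=Y_t(D_t)$. The potential outcomes $Y_t(0),Y_t(1)$ are integrable and depend neither on the instrument nor on the treatment in other periods.

(c) $D_t^g=D_t^\infty$ for $t<g$.

Fix a cohort $e$ and periods $e\le t_1<\dots<t_K\le T$, and write $[K]=\{1,\dots,K\}$. Each $t_k$ has a reference period $b_k<e$. The $b_k$ may coincide unless we say otherwise. Fix also a set $\mathcal C$ of cohorts with exposure dates after $t_K$. This covers both never exposed and not-yet-exposed control groups.

We assume that the events $E=e$ and $E\in\mathcal C$ have positive probability. The subscripts $e$ and $\mathcal C$ denote conditioning on them. Define

$$
\begin{aligned}
\xi_k&=D^e_{t_k}-D^\infty_{t_k}, & \tau_k&=Y_{t_k}(1)-Y_{t_k}(0),\\
\Delta D_k&=D_{t_k}-D_{b_k}, & \Delta Y_k&=Y_{t_k}-Y_{b_k},\\
U_k&=D^\infty_{t_k}-D^\infty_{b_k}, & V_k&=Y_{t_k}(D^\infty_{t_k})-Y_{b_k}(D^\infty_{b_k}).
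\end{aligned}
$$

In period $t_k$, a unit is a complier if $\xi_k=1$ and a defier if $\xi_k=-1$. In either case it *responds*. Let $J=\sum_k|\xi_k|$ be the number of periods in which it responds. The variables $U_k$ and $V_k$ are the changes that would occur without exposure. For a vector $x$ and a set $S$, we write $x_S=\prod_{l\in S}x_l$, with $x_\emptyset=1$.

### 2.2 Target parameter

Let $p_k=\mathbb P_e(\xi_k=1)$ and $\bar p=K^{-1}\sum_kp_k$, and assume $\bar p>0$. When $p_k>0$, the target is
$$CLATT_k=\mathbb E_e[\tau_k\mid \xi_k=1],$$
which is $CLATT_{e,t_k}$ in Miyaji's notation. We also consider the summary
$$\theta=\frac{\sum_kp_k\,CLATT_k}{\sum_kp_k}.$$
Terms with $p_k=0$ are omitted from all such sums.

### 2.3 Identifying assumptions

**Assumption 2 (Unit specific direction).** Almost surely in cohort $e$, either $\xi_k\ge0$ for all $k$ or $\xi_k\le0$ for all $k$.

Monotonicity requires the same alternative to hold for every unit. Assumption 2 lets it differ across units, and defiers may outnumber compliers.

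**Assumption 3 (Cross-period parallel trends).** For every nonempty $S\subseteq[K]$ and every $k\in S$,
$$
\begin{aligned}
\mathbb E_e\big[U_S\mid(\xi_l,\xi_l\tau_l)_{l\notin S}\big]&=\mathbb E_{\mathcal C}[U_S],\\
\mathbb E_e\big[V_kU_{S\setminus\{k\}}\mid(\xi_l,\xi_l\tau_l)_{l\notin S}\big]&=\mathbb E_{\mathcal C}[V_kU_{S\setminus\{k\}}].
\end{aligned}
$$

For $K=1$ there is no conditioning, and these are the usual parallel trends conditions in the treatment and the outcome. For $K\ge2$, they also apply to products of changes, and to subgroups defined by responses in *other* periods. The next result gives primitive conditions.

**Proposition 1.** *Let the $b_k$ be distinct. Suppose that there is a latent type $A$ such that, given $(A,E)$, the vectors $(D_t^\infty,D_t^e,Y_t(0),Y_t(1))$ are independent across $t$. Suppose also that, for constants $\lambda_t,\lambda_t'$,*
$$\mathbb E[D_t^\infty\mid A,E]=\alpha(A,E)+\lambda_t,\qquad \mathbb E[Y_t(D_t^\infty)\mid A,E]=\alpha'(A,E)+\lambda'_t.$$
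*Then Assumption 3 holds.*

*Proof.* See Appendix.

The type may have any dimension and may be correlated with the cohort. Treatment may be endogenous within each period, and first stages and effects may vary with both type and time.

We now define the estimands. For an observed vector $X=(X_1,\dots,X_K)$, set $\Gamma_X(\emptyset)=1$ and, recursively,
$$\Gamma_X(S)=\mathbb E_e[X_S]-\sum_{\emptyset\ne I\subseteq S}\mathbb E_{\mathcal C}[X_I]\,\Gamma_X(S\setminus I).\tag{1}$$
The first stage $FS(S)$ is $\Gamma_X(S)$ for $X=(\Delta D_1,\dots,\Delta D_K)$. For $k\in S$, the reduced form $RF_k(S)$ is the same quantity with the $k$th entry replaced by $\Delta Y_k$. The Wald-DID estimand of order $|S|$ is
$$w_k(S)=RF_k(S)/FS(S).$$

For $S=\{k\}$, this is the usual Wald-DID estimand. For two periods, (1) gives
$$
w_k(\{k,l\})=\frac{\operatorname{Cov}_e(\Delta Y_k,\Delta D_l)-\operatorname{Cov}_{\mathcal C}(\Delta Y_k,\Delta D_l)+RF_k(\{k\})FS(\{l\})}{\operatorname{Cov}_e(\Delta D_k,\Delta D_l)-\operatorname{Cov}_{\mathcal C}(\Delta D_k,\Delta D_l)+FS(\{k\})FS(\{l\})}.
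$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $k\in S\subseteq[K]$.*

*(i) If $|S|$ is even, then $FS(S)=\mathbb P_e(\xi_l\neq0\text{ for all }l\in S)$. If this probability is positive, then*
$$w_k(S)=\mathbb E_e[\tau_k\mid \xi_l\ne0\text{ for all }l\in S].$$

*(ii) If there are no defiers, the conclusions of (i) hold for every $S$. Moreover, the units that comply in exactly the periods in $S$ have average effect*
$$\frac{\sum_{I\supseteq S}(-1)^{|I\setminus S|}RF_k(I)}{\sum_{I\supseteq S}(-1)^{|I\setminus S|}FS(I)}$$
*in period $t_k$, provided that the denominator, which is their share, is positive.*

*Proof.* See Appendix.

Theorem 1 of Miyaji (2024) is part (ii) with $K=1$, $t_1=t$ and $b_1=e-1$. Indeed, for either of his control groups, summing his parallel trends conditions over periods $e,\dots,t$ gives Assumption 3.

Part (i) holds because a defier's sign cancels when it appears an even number of times. It applies even if compliers and defiers offset each other and the usual first stage is zero.

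**Remark 1.** The conditioning in Assumption 3 cannot simply be dropped. Let $E$ be randomly assigned, and let all treatments and outcomes be zero before period $e$. From period $e$ on, let there be four equally likely permanent types. Compliers and defiers have $(Y_t(0),Y_t(1))=(0,1)$, always-takers have $(-1,0)$, and never-takers have $(1,2)$.

Every effect is then $1$. In cohort $e$ and in the control group, $(D_t,Y_t)$ is constant over $t\ge e$ and uniform on $\{0,1\}^2$. Replacing $Y_t(d)$ by $1-Y_t(d)$ for $t\ge e$ preserves the observed distribution and makes every effect $-1$.

### 2.4 Point identification of the CLATT

The even-order estimands pool compliers and defiers. We next ask when the two groups can be separated.

**Assumption 4 (Response counts).** $\mathbb P_e(J\in\mathcal J\cup\{0\})=1$ for a known nonempty set $\mathcal J=\{j_1<\dots<j_r\}\subseteq[K]$.

This assumption imposes nothing when $\mathcal J=[K]$. Below, $\sum_m$ runs over even $m$ with $2\le m\le K$. Define
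$$M(\mathcal J)=\min_{a}\ \max_{j\in\mathcal J}\Big|\sum_m a_m\binom jm-j\Big|,\qquad M_K=M([K]).\tag{2}$$
This is a linear program that does not involve the data. For a minimizer $a$, the *defier-adjusted* first stage and reduced form are
$$
\begin{aligned}
FS^*_k&=\frac12\Big[FS(\{k\})+\sum_m\frac{a_m}{m}\sum_{S\ni k,\ |S|=m}FS(S)\Big],\\
RF^*_k&=\frac12\Big[RF_k(\{k\})+\sum_m\frac{a_m}{m}\sum_{S\ni k,\ |S|=m}RF_k(S)\Big].
\end{aligned}
$$

**Theorem 2.**

*(i) Suppose Assumptions 1–4 hold and*
$$j_s\ge2s\qquad\text{for all }s=1,\dots,r.\tag{3}$$
*Then $FS_k^*=p_k$ for every $k$, and $RF^*_k/FS^*_k=CLATT_k$ whenever $p_k>0$.*

*(ii) Suppose (3) fails and the $b_k$ are distinct. Then there are two populations that satisfy Assumptions 1–4, have bounded outcomes and $FS(\{k\})>0$, and generate the same observed distribution, but have different $CLATT_k$ for every $k$.*

*Proof.* See Appendix.

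The usual first stage counts compliers minus defiers, so it remains to count compliers plus defiers. A unit with $J$ responses is counted $\binom Jm$ times by the first stages of order $m$. Condition (3) says exactly that $J$ can be rebuilt from the counts with $m$ even.

For example, suppose that every responding unit responds at least $n$ times. Then (3) holds if and only if $n\ge K/2+1$. For $K=n=2$,
$$CLATT_1=\frac{RF_1(\{1\})+RF_1(\{1,2\})}{FS(\{1\})+FS(\{1,2\})}.$$

**Remark 2.** With a binary treatment, Assumptions 3 and 4 can jointly restrict the data. If some pattern of other responses with positive probability forces $\xi_k=1$, then $U_k\le0$ on that pattern, so $\mathbb E_{\mathcal C}[\Delta D_k]\le0$. A pattern that forces $\xi_k=-1$ gives the reverse inequality. When both occur, the control group's treatment rate must be stable, as in de Chaisemartin and D'Haultfœuille (2018). Theorem 1 and the next theorem need no restriction on $J$.

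### 2.5 The CLATT under unrestricted response counts

**Assumption 5 (Bounded effects).** For known $\tau_L<\tau_U$ and every $k$, $\mathbb E_e[\tau_k\mid\xi_1,\dots,\xi_K]\in[\tau_L,\tau_U]$ almost surely.

This holds automatically for outcomes with a known bounded range. Let $B=\tau_U-\tau_L$. If $FS_k^*>0$, let $w_k^*$ be the point of $[\tau_L,\tau_U]$ nearest to $RF^*_k/FS^*_k$. Otherwise, let $w_k^*=\tau_L$.

**Theorem 3.**

*(i) Under Assumptions 1–5,*
$$\sum_kp_k\,|w_k^*-CLATT_k|\le B\,M(\mathcal J),\qquad \Big|\sum_k(RF_k^*-\theta\,FS_k^*)\Big|\le \frac{B\,M(\mathcal J)}2 .$$

*(ii) Let $\mathcal J=[K]$. There are two populations that satisfy Assumptions 1–5, have $p_k\ge1/4$ and $FS(\{k\})=1/4$ for all $k$, and generate the same observed distribution. For any numbers $w_1,\dots,w_K$, at least one of them has*
$$\sum_kp_k\,|w_k-CLATT_k|\ge B\,M_K/32 .$$

*(iii) For every $K\ge1$,*
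$$\max\Big\{1,\frac{\log K}{310}\Big\}\le M_K\le\frac32\log(4K+1).$$

*Proof.* See Appendix.

Theorem 3 is our main result for the general case. For any share of defiers, the complier-weighted average error satisfies
$$\frac{\sum_kp_k|w^*_k-CLATT_k|}{\sum_kp_k}\le\frac{3B\log(4K+1)}{2K\bar p}.$$
No function of the observed distribution has a worst-case error of smaller order. The populations in part (ii) have randomized exposure and obey the fixed effects model of Proposition 1, so adding those restrictions would not improve the order.

In short panels the constant is small. For $K\le6$ we have $M_K=1$, attained by $(a_2,a_4,a_6)=(1,-1,6)$ with the entries $m>K$ omitted. These coefficients give the values $0,1,3,5,5,6$ at $j=1,\dots,6$.

## 3 Estimation and inference

We estimate every quantity by replacing the expectations in (1) with sample means, holding $K$ fixed. Define
$$\phi^e_S=\frac{\mathbf 1\{E=e\}(X_S-\mathbb E_e[X_S])}{\mathbb P(E=e)},\qquad \phi^{\mathcal C}_S=\frac{\mathbf 1\{E\in\mathcal C\}(X_S-\mathbb E_{\mathcal C}[X_S])}{\mathbb P(E\in\mathcal C)}.$$
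Set $\psi_X(\emptyset)=0$ and
$$\psi_X(S)=\phi^e_S-\sum_{\emptyset\neq I\subseteq S}\Big\{\phi^{\mathcal C}_I\,\Gamma_X(S\setminus I)+\mathbb E_{\mathcal C}[X_I]\,\psi_X(S\setminus I)\Big\}.$$
Let $G(\vartheta)=\sum_k(RF^*_k-\vartheta FS^*_k)$. Let $\sigma^2(\vartheta)$ be the variance of the corresponding linear combination of the $\psi_X(S)$, and let $\hat\sigma^2(\vartheta)$ be its sample analog.

**Theorem 4.** *Suppose $\mathbb E[Y_t^2]<\infty$ for all $t$.*

*(i) The estimators of all $FS(S)$ and $RF_k(S)$ are jointly $\sqrt N$-asymptotically normal, with influence functions $\psi_X(S)$.*

*(ii) If Assumptions 1–5 hold and $\sigma(\theta)>0$, the set*
$$\Big\{\vartheta:\ |\hat G(\vartheta)|\le B\,M(\mathcal J)/2+z_{1-\alpha/2}\,\hat\sigma(\vartheta)/\sqrt N\Big\}$$
*covers $\theta$ with asymptotic probability at least $1-\alpha$. Here $z_{1-\alpha/2}$ is the standard normal quantile.*

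*Proof.* See Appendix.

The delta method then applies to the ratios in Theorems 1 and 2 whenever their denominators are positive. The optimality in Theorem 3 concerns identification only. High-order products can be noisy, and we do not claim that the coefficients in (2) minimize sampling error.

## 4 Extensions

### Unconditional parallel trends

Assumption 3 may fail when shocks to treatment are persistent. We therefore consider a condition that does not involve the responses. Let a bar denote an average over $k\in[K]$, and define
$$W^D=\overline{\Delta D}-\mathbb E_{\mathcal C}[\overline{\Delta D}],\qquad W^Y=\overline{\Delta Y}-\mathbb E_{\mathcal C}[\overline{\Delta Y}].$$
Let $s_D$ and $s_Y$ be their standard deviations in the control group. Both are identified.

**Theorem 5.**

*(i) Suppose Assumptions 1 and 2 hold and $\tau_k\in[\tau_L,\tau_U]$ almost surely for all $k$. Suppose also that $(\bar U,\bar V)$ has the same mean and finite covariance matrix in cohort $e$ as in the control group. Then*
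$$
\begin{aligned}
\big|\mathbb E_e[W^D\mathbf 1\{W^D>0\}]-\bar p\big|&\le s_D,\\
\big|\mathbb E_e[(W^Y-\theta W^D)\mathbf 1\{W^D>0\}]\big|&\le (B+|\theta|)s_D+s_Y .
\end{aligned}
$$

*(ii) Let the $b_k$ be distinct. There are two populations that satisfy the conditions in (i), have randomized exposure, $\bar p\ge1/4$ and $s_D,s_Y=O(K^{-1/2})$, and generate the same observed distribution. Their values of $\theta$ differ by at least $B/(6\sqrt K)$.*

*Proof.* See Appendix.

Suppose that $\bar p$ is bounded away from zero and $s_D,s_Y=O(K^{-1/2})$, as with distinct reference periods and summable autocovariances. Then the ratio $\mathbb E_e[W^Y\mid W^D>0]/\mathbb E_e[W^D\mid W^D>0]$ is within $O(K^{-1/2})$ of $\theta$. By part (ii), this order cannot be improved under these conditions. The faster order in Theorem 3 therefore comes from Assumption 3.

### Non-binary, ordered treatment

Let $D_t$ take finitely many integer values. When $\xi_k\neq0$, define
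$$\tau_k=\{Y_{t_k}(D^e_{t_k})-Y_{t_k}(D^\infty_{t_k})\}/\xi_k.$$
The value of $\tau_k$ when $\xi_k=0$ plays no role, and Lemma 1 holds unchanged. Hence every even-order estimand with a nonzero denominator averages $\tau_k$ with nonnegative weights proportional to $\xi_S$.

If the instrument shifts treatment by at most one unit, Theorems 1, 2(i), 3(i) and 4 hold with the same proofs. The restriction in Remark 2 need not arise, because a response no longer determines the never exposed treatment.

## 5 An example

Let the never exposed treatments be independent fair coins, and let the $b_k$ be distinct. For 60% of units, exposure forces treatment and $Y_t(d)=d$. For the other 40%, exposure prevents treatment and $Y_t(d)=2d$. Proposition 1 applies, every effect is positive, and $CLATT_k=1$.

The usual first stage is $0.3-0.2=0.1$ and the reduced form is $0.3-0.4=-0.1$. The usual Wald-DID estimand is therefore $-1$.

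For even $m=|S|$, we have $FS(S)=2^{-m}$ and $RF_k(S)=1.4\cdot2^{-m}$. Every even-order estimand thus equals $1.4$, the average effect among responding units. With $K=6$ and the coefficients in Section 2.5,
$$\sum_m\frac{a_m}m\binom5{m-1}2^{-m}=\frac{31}{64},\qquad \frac{RF_k^*}{FS_k^*}=\frac{-0.1+1.4\cdot31/64}{0.1+31/64}\approx0.989 .$$

## 6 Conclusion

In a panel, a unit's response in one period carries information about its direction in other periods. Under cross-period parallel trends, two post-exposure periods suffice to identify a local average treatment effect with defiers. The CLATT is point identified exactly under condition (3). With unrestricted response counts and bounded effects, it is recovered at the sharp order $(\log K)/K$. The method requires panel data and does not apply to repeated cross sections. Choosing the coefficients to balance identification error against sampling error remains open.

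## Appendix A. Proofs

### Proof of Proposition 1

Condition on $(A,E)$. The $2K$ periods $t_l,b_l$ are distinct. Hence the pairs $(U_l,V_l)$, $l\in S$, are independent of each other and of $(\xi_l,\xi_l\tau_l)_{l\notin S}$. Their means are the constants $(\lambda_{t_l}-\lambda_{b_l},\ \lambda'_{t_l}-\lambda'_{b_l})$.

Given $(A,E)$ and the responses outside $S$, each product in Assumption 3 therefore has a mean equal to a product of these constants. Iterated expectations give the result. ∎

### Proof of Theorem 1

**Lemma 1.** *Under Assumptions 1 and 3, $FS(S)=\mathbb E_e[\xi_S]$ and $RF_k(S)=\mathbb E_e[\tau_k\xi_S]$ for $k\in S$.*

*Proof.* Let $X$ be either vector used after (1). Put $(X_l^\infty,\eta_l)=(U_l,\xi_l)$ if $X_l=\Delta D_l$, and $(X_l^\infty,\eta_l)=(V_l,\xi_l\tau_l)$ if $X_l=\Delta Y_l$. By Assumption 1, $X_l=X_l^\infty+\eta_l$ in cohort $e$ and $X_l=X^\infty_l$ in the control group.

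Each product below has at most one unbounded factor, so it is integrable. Expanding $X_S$ and applying Assumption 3 to each nonempty $I$ gives
$$\mathbb E_e[X_S]=\sum_{I\subseteq S}\mathbb E_e[X_I^\infty\,\eta_{S\setminus I}]=\mathbb E_e[\eta_S]+\sum_{\emptyset\neq I\subseteq S}\mathbb E_{\mathcal C}[X_I]\,\mathbb E_e[\eta_{S\setminus I}].$$
Thus $\mathbb E_e[\eta_S]$ satisfies recursion (1). By induction on $|S|$, it equals $\Gamma_X(S)$. ∎

If $|S|$ is even, Assumption 2 gives $\xi_S=\mathbf 1\{\xi_l\ne0\text{ for all }l\in S\}$. Without defiers this holds for every $S$. Lemma 1 then gives (i) and the first claim of (ii).

Without defiers, the indicator of complying in exactly the periods in $S$ is
$$\xi_S\prod_{l\notin S}(1-\xi_l)=\sum_{I\supseteq S}(-1)^{|I\setminus S|}\xi_I .$$
Applying Lemma 1 term by term proves the second claim. ∎

### Two lemmas for Theorems 2 and 3

Write $H(j)=\sum_ma_m\binom jm$ for the chosen minimizer in (2). Note that $H(0)=H(1)=0$.

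**Lemma 2.** *Suppose Assumptions 1–4 hold. Let $d_k=|\xi_k|\{H(J)-J\}/(2J)$, with $d_k=0$ if $J=0$. Then*
$$FS_k^*=p_k+\mathbb E_e[d_k],\qquad RF^*_k=\mathbb E_e[\tau_k\mathbf 1\{\xi_k=1\}]+\mathbb E_e[\tau_kd_k],$$
*and $\sum_k|d_k|\le M(\mathcal J)/2$ almost surely in cohort $e$.*

*Proof.* For even $m$ and $J\ge1$, Assumption 2 gives
$$\sum_{S\ni k,\,|S|=m}\xi_S=|\xi_k|\binom{J-1}{m-1}=|\xi_k|\frac mJ\binom Jm .$$
Since $\mathbf 1\{\xi_k=1\}=(\xi_k+|\xi_k|)/2$, it follows that
$$\frac12\Big[\xi_k+\sum_m\frac{a_m}m\sum_{S\ni k,\,|S|=m}\xi_S\Big]=\mathbf 1\{\xi_k=1\}+d_k .$$
This also holds when $J=0$. Lemma 1 now gives both identities. Finally, $\sum_k|d_k|=|H(J)-J|/2\le M(\mathcal J)/2$ by Assumption 4. ∎

**Lemma 3.** *There are probability laws $Q^+,Q^-$ on $\{0,1\}^K\cup\{0,-1\}^K$ with the following properties.*

*(a) Under both laws, $\sum_k|x_k|\in\mathcal J\cup\{0\}$.*

*(b) $\int x_S\,dQ^+=\int x_S\,dQ^-$ for every $S$, and $\int x_k\,dQ^\pm=j_r/(2K)$.*

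*(c) The probabilities $q^\pm=Q^\pm(x_k=1)$ do not depend on $k$. They satisfy $q^\pm\ge j_r/(2K)$ and $q^+-q^-=M(\mathcal J)/(4K)$.*

*Proof.* The number $M(\mathcal J)$ is the sup-norm distance from a vector to a subspace of $\mathbb R^{\mathcal J}$. By duality, there is $\mu\in\mathbb R^{\mathcal J}$ such that
$$\sum_j|\mu_j|\le1,\qquad\sum_j\mu_j\binom jm=0\ \text{ for even }m\ge2,\qquad\sum_jj\mu_j=M(\mathcal J).\tag{4}$$

Let $Q_j$ be the law of the indicator vector of a uniformly drawn $j$-element subset of $[K]$, multiplied by an independent fair sign. Let $Q^*$ be the law of the indicator vector of a uniformly drawn $j_r$-element subset. With $\mu_j^\pm=\max\{\pm\mu_j,0\}$, put
$$Q^\pm=\frac12Q^*+\frac12\sum_j\mu_j^\pm Q_j+\frac12\Big(1-\sum_j\mu_j^\pm\Big)Q_0 .$$

Property (a) is immediate. For $|S|=m\ge1$, the integral $\int x_S\,dQ_j$ is zero if $m$ is odd and $\binom jm/\binom Km$ if $m$ is even. Also, $Q_j(x_k=1)=j/(2K)$ and $Q^*(x_k=1)=j_r/K$. Properties (b) and (c) follow from (4). ∎

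### Proof of Theorem 2

We use the following result of Tonne (1973); see also Gessel and Viennot (1985). Let $0\le u_1<\dots<u_n$ and $0\le v_1<\dots<v_n$ be integers with $v_s\le u_s$ for all $s$. Then the matrix with entries $\binom{u_s}{v_{s'}}$ has positive determinant.

**Part (i).** Under (3), take $u_s=j_s$ and $v_s=2s$, noting that $2r\le j_r\le K$. The system $H(j_s)=j_s$, $s=1,\dots,r$, is then solvable, so $M(\mathcal J)=0$. Lemma 2 gives $d_k=0$, and the result follows.

**Part (ii).** We first show that $M(\mathcal J)>0$. Let $n$ be the smallest index with $j_n<2n$. If $M(\mathcal J)=0$, then on the rows $j_1,\dots,j_n$ the column $\binom j1$ is a linear combination of the columns $\binom j2,\binom j4,\dots,\binom j{2n-2}$. This is because the higher even columns vanish on those rows.

However, $j_1\ge1$, and $j_s>j_{s-1}\ge2s-2$ for $2\le s\le n$. The determinant with $v=(1,2,4,\dots,2n-2)$ is therefore positive, which is a contradiction. Hence $M(\mathcal J)>0$, and $q^+>q^-$ in Lemma 3.

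We now construct the populations. Let $c(x)=0$ if $x\ge0$, and $c(x)=1$ otherwise. Let $\pi(x)\in\{0,1\}^T$ be the path equal to $c(x)+x_k$ in period $t_k$ and to $c(x)$ in all other periods. Let $\tilde Q^\pm$ be the law of $\pi(x)$ under $Q^\pm$. With $\Lambda$ the uniform law on $\{0,1\}^T$ and $\varepsilon=2^{-T-1}$, define
$$\nu^+=(1-\varepsilon)\Lambda,\qquad\nu^-=(1-\varepsilon)\Lambda+\varepsilon(\tilde Q^+-\tilde Q^-).$$
Both are nonnegative measures of mass $1-\varepsilon$, since $(1-\varepsilon)2^{-T}\ge\varepsilon$.

Group $\pm$ consists of two kinds of units:

- A mass $\varepsilon$ draws $x\sim Q^\pm$ and has $D_t^\infty\equiv c(x)$ and $D^e=\pi(x)$.
- The remaining units have a common path $D^e=D^\infty$ distributed according to $\nu^\pm$.

In both groups, $D^e$ has the law $\varepsilon\tilde Q^++(1-\varepsilon)\Lambda$.

Let cohort $e$ be an equal mixture of the two groups, with $Y_t(d)=\tau d$. In population I, $\tau=1$ in group $+$ and $\tau=0$ in group $-$. Population II reverses these values. In the other cohorts, all potential treatments and outcomes are zero. The observed distributions coincide, and Assumptions 1, 2 and 4 hold.

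It remains to check Assumption 3, whose right-hand sides are zero. Units of the first kind have $U=0$, and units of the second kind have $\xi=0$. For any bounded function $g$ of the responses outside $S$, the mean of $U_S\,g$ in group $\pm$ is therefore
$$g(0)\int\prod_{l\in S}(\omega_{t_l}-\omega_{b_l})\,d\nu^\pm(\omega).$$
The integral against $\Lambda$ is zero because the periods are distinct. The integral against $\tilde Q^+-\tilde Q^-$ equals $\int x_S\,d(Q^+-Q^-)=0$. Moreover, $V_kU_{S\setminus\{k\}}=\tau U_S$, and $\tau$ is constant within each group. Hence Assumption 3 holds.

Finally, $FS(\{k\})=\varepsilon j_r/(2K)>0$. The CLATT is $q^+/(q^++q^-)$ in population I and $q^-/(q^++q^-)$ in population II. ∎

### Proof of Theorem 3

**Part (i).** Let $\delta_k=\mathbb E_e|d_k|$, so that $\sum_k\delta_k\le M(\mathcal J)/2$. Fix $k$ with $p_k>0$. The variable $d_k$ is a function of $\xi$, and $CLATT_k\in[\tau_L,\tau_U]$. Lemma 2 and Assumption 5 therefore give
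$$|RF_k^*-CLATT_k\,FS^*_k|=|\mathbb E_e[(\tau_k-CLATT_k)d_k]|\le B\delta_k .$$

It follows that $FS_k^*\,|w_k^*-CLATT_k|\le B\delta_k$. This is trivial if $FS_k^*\le0$. Otherwise it holds because projection onto $[\tau_L,\tau_U]$ cannot increase the distance to $CLATT_k$.

Since $p_k\le FS_k^*+\delta_k$ and $|w^*_k-CLATT_k|\le B$, we obtain $p_k|w_k^*-CLATT_k|\le2B\delta_k$. Summing over $k$ proves the first bound.

By the definition of $\theta$, we have $\sum_k\mathbb E_e[(\tau_k-\theta)\mathbf 1\{\xi_k=1\}]=0$. Hence
$$\sum_k(RF^*_k-\theta FS_k^*)=\sum_k\mathbb E_e[(\tau_k-\theta)d_k].$$
As $\theta\in[\tau_L,\tau_U]$, the second bound follows.

**Part (ii).** Take $Q^\pm$ from Lemma 3 with $\mathcal J=[K]$, and let $\tau$ be uniform on $\{\tau_L,\tau_U\}$. In population I, draw $x\sim Q^+$ if $\tau=\tau_U$ and $x\sim Q^-$ if $\tau=\tau_L$. Population II exchanges $Q^+$ and $Q^-$.

In both populations, the $D_t^\infty$ are independent fair coins, independent of $(\tau,x)$. The cohort $E$ is independent of all these variables. Set $D^e_{t_k}=1$ if $x_k=1$, and $D^e_{t_k}=0$ if $x_k=-1$. Every other potential treatment equals $D^\infty_t$. Set
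$$Y_t(d)=\tau\,(d-\tfrac12)\,\mathbf 1\{t\ge e\}.\tag{5}$$
Assumptions 1, 2, 4 and 5 hold. The fixed effects model of Proposition 1 holds with $A=(\tau,x)$.

To check Assumption 3 for arbitrary $b_k$, condition on $(\tau,x)$ and the coins $D^\infty_{t_l}$, $l\notin S$. These determine the responses outside $S$ and leave the law of $(U_l)_{l\in S}$ unchanged. In addition, $V_kU_{S\setminus\{k\}}=\tau(D^\infty_{t_k}-\frac12)U_{S\setminus\{k\}}$ has conditional mean zero. Assumption 3 follows.

Given $\tau$ and $E=e$, the vector $(D_{t_k})_k$ equals $\omega\in\{0,1\}^K$ with probability
$$\int\prod_k\frac{1+(2\omega_k-1)x_k}{2}\,dQ^\pm(x).$$
By Lemma 3(b), this is the same for both signs. The other observed treatments are independent coins, and the outcomes are functions of $\tau$ and the observed treatments. The two observed distributions therefore agree.

In both populations, $FS(\{k\})=1/4$ and $p_k=(q^++q^-)/4\ge1/4$. Moreover,
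$$p_k\big(CLATT_k^{\rm I}-CLATT_k^{\rm II}\big)=\frac{B(q^+-q^-)}4=\frac{BM_K}{16K}.$$
By the triangle inequality, the errors of any $w_1,\dots,w_K$ in the two populations sum to at least $BM_K/16$. This proves (ii).

**Part (iii).** The identity $|\tan(u+iv)|^2=(\cosh2v-\cos2u)/(\cosh2v+\cos2u)$ implies
$$\tanh|v|\le|\tan(u+iv)|\le1\qquad\text{for }|u|\le\pi/4.\tag{6}$$
The first inequality is an equality at $u=0$, and the second is an equality at $|u|=\pi/4$.

*Upper bound.* Take $\mu$ from (4) with $\mathcal J=[K]$, and define
$$f(z)=\sum_{j=1}^K\mu_j\{(1+1/z)^j-1\}.$$
By (4), $f$ is an odd polynomial in $1/z$ of degree at most $K$, and its residue at zero is $M_K$. If $\operatorname{Re}z\le-1/2$, then $|1+1/z|\le1$, so $|f(z)|\le2$. By oddness, $|f(z)|\le2$ whenever $|\operatorname{Re}z|\ge1/2$.

The function $f(z)\tan^K(\pi z/2)$ is holomorphic on the strip $|\operatorname{Re}z|\le1/2$. It is bounded by $2$ on the boundary and tends to zero at infinity. The maximum principle and (6) give
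$$|f(z)|\le2\coth^K(\pi|\operatorname{Im}z|/2)\qquad\text{in the strip.}$$

Let $y_0=\log(4K+1)/\pi>1/2$, so that $\coth(\pi y_0/2)=1+1/(2K)$. A point of the circle $|z|=\sqrt2\,y_0$ that lies in the strip has $|\operatorname{Im}z|\ge y_0$. Hence $|f|\le2\exp(1/2)$ on the whole circle. Integrating over this circle yields
$$M_K\le2\sqrt2\exp(1/2)\,y_0\le\tfrac32\log(4K+1).$$

*Lower bound.* Write $M=M_K$. Since $H(1)=0$, we have $M\ge1$, which settles $K\le3$. Let $K\ge4$ and define
$$R(z)=\sum_{j=0}^K\{H(j)-j\}\frac{z^j}{(1+z)^{j+1}},\qquad F(z)=R(z)-R(-z)+2z .$$
Near zero, $\sum_{j\ge0}\binom jn z^j(1+z)^{-j-1}=z^n$ for every $n\ge0$. Thus $R(z)=\sum_ma_mz^m-z+O(z^{K+1})$. Because only even $m$ occur, $F(z)=O(z^{K+1})$.

For $\operatorname{Re}z>-1/2$, the bound $|H(j)-j|\le M$ and a geometric series give
$$|R(z)|\le\frac M{|1+z|-|z|}=\frac{M(|1+z|+|z|)}{1+2\operatorname{Re}z}\le\frac{M(1+2|z|)}{1+2\operatorname{Re}z}.\tag{7}$$
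On the strip $|\operatorname{Re}z|\le1/4$, we have $|1+z|\ge\max\{3/4,|z|\}$. Using (7) and $M\ge1$, we obtain there
$$|F(z)|\le5M(1+2|z|)\le17M|1+z| .$$

The function $F(z)/\{(1+z)\tan^K(\pi z)\}$ is holomorphic on this strip. By (6), its modulus is at most $17M$ on the boundary, and its upper limit at infinity is at most $17M$. The maximum principle gives, for real $y$,
$$|F(iy)|\le17M(1+|y|)\tanh^K(\pi|y|).$$

Let $\rho=(\log K)/(4\pi)$. Then $1+\rho\le\sqrt K$ and
$$\tanh(\pi\rho)=\frac{1-K^{-1/2}}{1+K^{-1/2}}\le\exp(-2K^{-1/2}).$$
For $|y|\le\rho$ and $K\ge4$, it follows that
$$|F(iy)|\le17M\sqrt K\exp(-2\sqrt K)\le34\exp(-4)M\le M.\tag{8}$$

Let $\kappa(z)=z(1+z^2/\rho^2)$, and integrate along the segment from $-i\rho$ to $i\rho$. Since $\kappa$ is odd,
$$\int F\kappa\,dz=2\int R\kappa\,dz-\frac{8i}{15}\rho^3.\tag{9}$$
By (8), the left side has modulus at most $M\rho^2/2$.

The only possible pole of $R$ is at $-1$. We can therefore move the integral on the right to the half circle $z=\rho\exp(i\varphi)$, $|\varphi|\le\pi/2$. There $|\kappa|=2\rho\cos\varphi$, and (7) gives
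$$|R\kappa|\le2\rho M\,\frac{(1+2\rho)\cos\varphi}{1+2\rho\cos\varphi}\le2\rho M .$$
Hence $|\int R\kappa\,dz|\le2\pi\rho^2M$. Substituting into (9) gives $\frac8{15}\rho\le(4\pi+\frac12)M$, so $M\ge(\log K)/310$. ∎

### Proof of Theorem 4

Each $X_S$ is square integrable. Its sample means in cohort $e$ and in the control group are asymptotically linear, with influence functions $\phi_S^e$ and $\phi^{\mathcal C}_S$. Applying the product rule to (1) and inducting on $|S|$ gives the influence function $\psi_X(S)$. The multivariate central limit theorem proves (i).

Each influence function is a finite linear combination of square-integrable observed variables, with consistently estimated coefficients. Hence $\hat\sigma(\theta)\to_p\sigma(\theta)$, and
$$|\hat G(\theta)-G(\theta)|\le z_{1-\alpha/2}\hat\sigma(\theta)/\sqrt N$$
with probability tending to $1-\alpha$. Theorem 3(i) gives $|G(\theta)|\le BM(\mathcal J)/2$, which proves (ii). ∎

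### Proof of Theorem 5

**Part (i).** Let $u=\bar U-\mathbb E_{\mathcal C}[\bar U]$ and $v=\bar V-\mathbb E_{\mathcal C}[\bar V]$. The moment conditions imply $\mathbb E_e|u|\le s_D$ and $\mathbb E_e|v|\le s_Y$.

In cohort $e$, we have $W^D=\bar\xi+u$. Assumption 2 gives $\bar p=\mathbb E_e[\max\{\bar\xi,0\}]$. The first bound follows because the positive part is 1-Lipschitz.

Next, let $g=K^{-1}\sum_k\xi_k(\tau_k-\theta)$, so that $W^Y-\theta W^D=g+v-\theta u$ in cohort $e$. Assumption 2 and the definition of $\theta$ give $|g|\le B|\bar\xi|$ and $\mathbb E_e[g\mathbf 1\{\bar\xi>0\}]=0$.

If $\mathbf 1\{W^D>0\}\ne\mathbf 1\{\bar\xi>0\}$, then $|\bar\xi|\le|u|$. Therefore $|\mathbb E_e[g\mathbf 1\{W^D>0\}]|\le Bs_D$. Adding $\mathbb E_e|v-\theta u|\le s_Y+|\theta|s_D$ proves the second bound.

**Part (ii).** Let $E$, $\tau$ and the coins $D_t^\infty$ be as in the proof of Theorem 3(ii), with outcomes (5). Then $s_D,s_Y=O(K^{-1/2})$.

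Let $n=\sum_kD^\infty_{t_k}$. We say that a unit *mirrors* if exposure changes its treatment as follows:

- If $n\le K/2$, it becomes treated in a uniformly drawn set of $K-2n$ of its untreated periods $t_k$.
- If $n>K/2$, it becomes untreated in a uniformly drawn set of $2n-K$ of its treated periods $t_k$.

Such a unit satisfies Assumption 2. Its vector $(D^e_{t_k})_k$ is exchangeable and has $K-n\sim\mathrm{Bin}(K,1/2)$ ones, so it is again uniform on $\{0,1\}^K$. It complies in each period with probability $\gamma=\mathbb E|K-2n|/(2K)\le1/2$.

Independently of everything else, let half of the units have $D^e_{t_k}=1$ for all $k$. Among the remaining units, those with $\tau=\tau_U$ mirror in population I, and those with $\tau=\tau_L$ mirror in population II. All other potential treatments equal $D_t^\infty$.

Mirroring does not change the law of the observed path, so the observed distributions agree. In both populations $p_k=(1+\gamma)/4$, and the values of $\theta$ differ by $B\gamma/(1+\gamma)\ge2B\gamma/3$.

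Finally, $K-2n$ has second moment $K$ and fourth moment at most $3K^2$. Hölder's inequality gives $\mathbb E|K-2n|\ge\sqrt{K/3}$. The difference is therefore at least $B/(3\sqrt{3K})\ge B/(6\sqrt K)$. ∎

## References

Angrist, J. D., G. W. Imbens, and D. B. Rubin (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association* 91.

Arellano, M., and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79.

Cai, T. T., and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Caro-Burnett, J. (2026). Toggling the defiers to relax monotonicity: The difference-in-instrumental-variables estimand. arXiv:2602.12504.

Chen, X., P. H. C. Sant'Anna, and H. Xie (2025). Efficient difference-in-differences and event study estimators. Working paper.

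Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Coussens, S., and J. Spiess (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.

Dahl, C. M., M. Huber, and G. Mellace (2023). It is never too LATE: A new look at local average treatment effects with or without defiers. *Econometrics Journal* 26.

Davezies, L., X. D'Haultfœuille, and L. Laage (2021). Identification and estimation of average causal effects in fixed effects logit models. Working paper.

de Chaisemartin, C. (2010). A note on instrumented difference in differences. Working paper.

de Chaisemartin, C. (2017). Tolerating defiance? Local average treatment effects without monotonicity. *Quantitative Economics* 8.

de Chaisemartin, C., and X. D'Haultfœuille (2018). Fuzzy differences-in-differences. *Review of Economic Studies* 85.

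de Paula, Á., and E. Tamer (2026). Stochastic potential choices and outcomes. arXiv:2607.21413.

Gessel, I., and G. Viennot (1985). Binomial determinants, paths, and hook length formulae. *Advances in Mathematics* 58.

Hudson, S., P. Hull, and J. Liebersohn (2017). Interpreting instrumented difference-in-differences. Working paper.

Huntington-Klein, N. (2020). Instruments with heterogeneous effects: Bias, monotonicity, and localness. *Journal of Causal Inference* 8.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Miyaji, S. (2024). Instrumented difference-in-differences with heterogeneous treatment effects. arXiv:2405.12083, revised 2026.

Miyaji, S. (2025). Triple instrumented difference-in-differences. arXiv:2501.14405.

Newman, D. J. (1980). Simple analytic proof of the prime number theorem. *American Mathematical Monthly* 87.

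Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. Working paper.

Picchetti, P. (2026). Design-based inference for fuzzy difference-in-differences. arXiv:2611.24402.

Raaschou-Pedersen, J. S. (2026). Doubly robust instrumented difference-in-differences. arXiv:2605.03699.

Słoczyński, T. (2020). When should we (not) interpret linear IV estimands as LATE? arXiv:2011.06695.

Small, D. S., Z. Tan, R. R. Ramsahai, S. A. Lorch, and M. A. Brookhart (2017). Instrumental variable estimation with a stochastic monotonicity assumption. *Statistical Science* 32.

Tonne, P. C. (1973). A regular determinant of binomial coefficients. *Proceedings of the American Mathematical Society* 41.

Ye, T., A. Ertefaie, J. Flory, S. Hennessy, and D. S. Small (2023). Instrumented difference-in-differences. *Biometrics* 79.
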